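\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Sharp Bounds on Algorithmic Bias in Mis-specified Probit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk score can be accurate on average while overstating the risk of one demographic group and understating that of another. Fu, Liang and Zhang traced this pattern to omitted variables in linear regression and in a probit model with two independent Gaussian features. We determine how far it extends for probit models fitted by maximum likelihood. We show that: (1) for every data distribution, dimension and form of mis-specification, the population-level mean prediction error is at most $\kappa=0.0373\ldots$ in magnitude, and this constant is optimal; (2) for Gaussian groups with an arbitrary common covariance matrix, or for one retained feature with an arbitrary distribution and conditionally Gaussian omitted features, both group-level errors vanish exactly when one explicit function of first and second moments does; and (3) this function fixes the signs of both errors whenever the spread of the fitted index is at most $4.83\ldots$, and the sign of the bias up to an explicit larger threshold. Both thresholds are optimal for every ratio of group sizes. We also bound the bias from both sides, and compute it exactly for Gaussian groups when the model is fitted by matching moments.
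\end{abstract}

\section{Introduction}

\subsection{Motivation and research questions}

Suppose an insurer estimates claim probabilities with a probit model, and some determinants of risk are missing from its files. An auditor compares predicted and true risk, first over the whole portfolio and then within two demographic groups. How far off can the portfolio average be? Must some group be mis-scored? Can the direction of the disparity be read from the means and covariances of the features?

Fu, Liang and Zhang \citep{fu} answer these questions for linear regression with two features. The overall error is zero, the group errors have opposite signs, and their difference has a closed form. They state parallel conclusions for probit regression with independent Gaussian features $X_1,X_2$, of which $X_2$ is omitted.

Their probit assumptions include $\Var(X_2\mid A=0)=\Var(X_2\mid A=1)=\Var(X_2)$, where $A$ is the group. By the law of total variance, this forces the two group means of $X_2$ to agree, and their formula then gives zero bias. When Gaussian groups do have different means, the population is a mixture. The risk given $X_1$ is then in general no longer a probit function, so the fitted coefficients cannot be read off from it. This is the case we study. As in \citep{fu}, the training data represent the population, and we examine scores rather than later decisions.

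\subsection{Definitions}

The features are $\mathbf X=(\U,\V)$, where $\U\in\mathbb R^d$ is retained and $\V$ is omitted. All variables have finite second moments. The outcome is $Y$, and the group $A\in\{0,1\}$ has proportions $p_0,p_1>0$. We write $\E_a$ for expectation given $A=a$, and $p=\min(p_0,p_1)$. A fitted model predicts $F(T)$, where $F$ is fixed and $T=\gamma_0+\bm\gamma^\intercal\U$ is the \emph{fitted index}. Following \citep{fu}, the \emph{population-level error}, the \emph{group-level errors} and the \emph{bias} are
\[
b=\E[F(T)-Y],\qquad b_a=\E_a[F(T)-Y],\qquad \tau=b_1-b_0 .
\]
Let $\bm\Delta=\E_1\U-\E_0\U$ and $\Sigma=\sum_a p_a\Cov(\U\mid A=a)$. When $\Sigma$ is nonsingular, put $D^2=\bm\Delta^\intercal\Sigma^{-1}\bm\Delta$. Since $\Cov(\U)=\Sigma+p_0p_1\bm\Delta\bm\Delta^\intercal$ and $\Cov(\U,A)=p_0p_1\bm\Delta$, the residual variance of $A$ given a linear fit on $\U$ is
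\begin{equation}\label{eq:W}
W:=\min_{c_0,\mathbf c}\E(A-c_0-\mathbf c^\intercal\U)^2=\frac{p_0p_1}{1+p_0p_1D^2}>0 .
\end{equation}
The standard normal density and distribution function are $\varphi$ and $\Phi$, and $t_\pm=\max(\pm t,0)$.

\subsection{Machine learning fairness literature}

Besides \citep{fu}, the closest work is by Khani and Liang \citep{khani}, who compute group differences in least squares residuals in any dimension under noisy or omitted features. Small group-level errors are also the goal of multiaccuracy \citep{hebert,kim}, and they can be bounded from above through proxy groups \citep{bharti}. Minimizing the matching loss of a link \citep{auer} makes the residual orthogonal to the retained features \citep{gopalan}. These results do not give the sign of the bias of a probit likelihood fit. The rescaling of probit coefficients by Gaussian omitted variables is classical \citep{yatchew}.

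The identity $b=0$ is called the balance property. It holds for maximum likelihood with a canonical link \citep{nelder} and generally fails otherwise, and recent work designs corrections for it \citep{lindholm,wuthrich}. For probit, approximate balance is a textbook empirical observation \citep{greene}, and Conniffe \citep{conniffe} identifies designs in which it holds exactly or nearly. We know of no earlier sharp bound valid for all data.

Our proofs use duality for moment problems and sign-change arguments in the style of \citep{karlin}, and the criterion of \citep{nikodem} for separating two functions by a line.

\subsection{Summary of results}

We first treat fits whose residual is orthogonal to the retained features. For the probit link and Gaussian groups, the bias is the unique root of one scalar equation in first and second moments (Proposition \ref{prop:closed}).

Our main results concern maximum likelihood. Theorem \ref{thm:pop} gives the exact worst case of the population-level error, with no assumption on the data generating process. Theorem \ref{thm:group} determines when the group-level errors vanish, and gives their signs and the size of the bias. Its sign conclusions hold, for instance, whenever all predicted risks lie in $[10^{-6},1-10^{-6}]$. Proposition \ref{prop:sharp} shows that its thresholds are optimal, already with two features that are independent and Gaussian within each group. Beyond them, both groups can be over-scored, and the bias can vanish or reverse.

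Section \ref{sec:reg} covers regression and Section \ref{sec:class} covers classification. Section \ref{sec:num} evaluates the constants.

\section{Regression}\label{sec:reg}

In this section the coefficients solve the moment equations
\begin{equation}\label{eq:mom}
\E[(F(T)-Y)(1,\U)]=0 .
\end{equation}
This is least squares for $F(t)=t$, and maximum likelihood for the logistic link. For $F=\Phi$ it is the matching-loss fit.

\subsection{Data generating process}

Let $F$ be strictly increasing and Lipschitz, let $\Sigma$ be nonsingular, and suppose that
\begin{equation}\label{eq:S}
\E[Y\mid\U,A]=F(S),\qquad S=\alpha+\bm\theta^\intercal\U+\delta A .
\end{equation}
Our main example is the following probit process.
\begin{itemize}
\item[(A1)] $Y=\Phi(\beta_0+\bm\beta_U^\intercal\U+\bm\beta_V^\intercal\V)$, $\ \V\mid\U,A\sim\mathcal N(\bm\xi+\Gamma\U+\bm\eta A,\Omega)$, and $\Sigma$ is nonsingular.
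\end{itemize}
For standard normal $G$ we have $\E\Phi(m+\sigma G)=\Phi(m/\sqrt{1+\sigma^2})$. Hence (A1) implies \eqref{eq:S} with $F=\Phi$ and
\begin{equation}\label{eq:delta}
\delta=\frac{\bm\beta_V^\intercal\bm\eta}{\sqrt{1+\bm\beta_V^\intercal\Omega\bm\beta_V}},\qquad
\bm\eta=\E_1\V-\E_0\V-\Sigma_{VU}\Sigma^{-1}\bm\Delta ,
\end{equation}
where $\Sigma_{VU}=\sum_ap_a\Cov(\V,\U\mid A=a)$. Thus $\delta$ measures the part of the group difference in omitted features that the retained features do not explain.

\subsection{Correctly specified model}

Equation \eqref{eq:mom} gives $b=0$, so $b_1=p_0\tau$ and $b_0=-p_1\tau$. Since $T-S+\delta A$ is affine in $\U$, it also gives
\begin{equation}\label{eq:energy}
\E[(F(T)-F(S))(T-S)]=-\delta p_1b_1=-p_0p_1\delta\tau .
\end{equation}
The integrand is positive unless $T=S$. If $\delta=0$, we conclude that $T=S$ and $b_0=b_1=0$.

\subsection{Model mis-specification and bias}

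If $\delta\ne0$, then $\Pr(T\neq S)>0$ by \eqref{eq:W}, so \eqref{eq:energy} yields
\begin{equation}\label{eq:sign}
\delta b_1<0<\delta b_0 .
\end{equation}
For least squares the left side of \eqref{eq:energy} is $\delta^2W$, which gives the known formula $\tau=-\delta/(1+p_0p_1D^2)$; compare \citep{fu,khani}. The next result is its probit counterpart.

\begin{proposition}\label{prop:closed}
Assume (A1), and let $\U$ be Gaussian with covariance $\Sigma$ in each group. Put
\[
s_a=\frac{\E_aS}{\sqrt{1+\bm\theta^\intercal\Sigma\bm\theta}},\qquad
\tilde\delta=\frac{\delta}{\sqrt{1+\bm\theta^\intercal\Sigma\bm\theta}},
\]
and let $t_0(x)=\Phi^{-1}(\Phi(s_0)-p_1x)$ and $t_1(x)=\Phi^{-1}(\Phi(s_1)+p_0x)$. The bias of the fit \eqref{eq:mom} with $F=\Phi$ is the unique $x$ with $|t_1-t_0|\le D$ and
\begin{equation}\label{eq:closed}
(t_1-t_0)\sum_ap_a\varphi(t_a)+p_0p_1D^2x=(s_1-s_0-\tilde\delta)\sum_ap_a\varphi(s_a).
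\end{equation}
\end{proposition}

\begin{proof}
The fit exists because \eqref{eq:mom} is the first-order condition for the convex objective $\E[\int_{-\infty}^T\Phi-YT]$, which is at least $\E[\min(Y,1-Y)|T|]$ and hence coercive.

Let $\tilde{\bm\gamma}=\bm\gamma/\sqrt{1+\bm\gamma^\intercal\Sigma\bm\gamma}$, and define $\tilde{\bm\theta}$ likewise. At $x=\tau$ we have $\Phi(t_a)=\E_a\Phi(T)$, so $t_1-t_0=\bm\Delta^\intercal\tilde{\bm\gamma}$. This lies in $[-D,D]$ by Cauchy--Schwarz. Also $s_1-s_0-\tilde\delta=\bm\Delta^\intercal\tilde{\bm\theta}$. Stein's identity gives $\E_a[\Phi(T)\U]=\Phi(t_a)\E_a\U+\varphi(t_a)\Sigma\tilde{\bm\gamma}$, and similarly for $S$. Thus \eqref{eq:mom} implies
\[
p_0p_1\tau\bm\Delta+\Big(\sum_ap_a\varphi(t_a)\Big)\Sigma\tilde{\bm\gamma}
=\Big(\sum_ap_a\varphi(s_a)\Big)\Sigma\tilde{\bm\theta}.
\]
Multiplying by $\bm\Delta^\intercal\Sigma^{-1}$ gives \eqref{eq:closed}. Since $t_1-t_0$ increases with $x$, the condition $|t_1-t_0|\le D$ defines an interval. On it, the left side of \eqref{eq:closed} has derivative
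\[
\frac{(p_0\varphi(t_0)+p_1\varphi(t_1))^2}{\varphi(t_0)\varphi(t_1)}+p_0p_1\big(D^2-(t_1-t_0)^2\big)>0 .\qedhere
\]
\end{proof}

\section{Classification}\label{sec:class}

Probit models are usually fitted by maximum likelihood. The likelihood weights residuals unevenly, so neither $b=0$ nor \eqref{eq:sign} is automatic. This section determines what remains of each.

\subsection{Data generating process}

We observe a binary label whose true probability is $Y\in[0,1]$. Define
\[
h(t)=\frac{\varphi(t)}{\Phi(-t)},\qquad v(t)=\frac{\Phi(t)\Phi(-t)}{\varphi(t)},\qquad w(t)=\frac1{v(t)}=h(t)+h(-t).
\]
Sampford \citep{sampford} proved that $0<h'<1$ and $h''>0$ on $\mathbb R$. In particular, $w$ grows at most linearly. The expected log-likelihood is concave, and its maximizers are the solutions of
\begin{equation}\label{eq:score}
\E[w(T)(\Phi(T)-Y)(1,\U)]=0 .
\end{equation}
From now on $T$ is such a solution and $F=\Phi$. We write
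\[
B_a=\E_a[w(T)(\Phi(T)-Y)],\qquad C_a=\E_a[w(T)(\Phi(T)-Y)T],
\]
so that $\sum_ap_aB_a=\sum_ap_aC_a=0$.

The population-level result needs nothing more. For the group-level results we assume (A1) and
\begin{itemize}
\item[(A2)] either $d=1$, with arbitrary group distributions of $\U$, or $\U$ is Gaussian in each group with a common covariance matrix.
\end{itemize}
A maximizer then exists, since the negative log-likelihood is at least $\E[\min(Y,1-Y)T^2]/2$.

A special case is the \emph{two-feature model}: $U$ and $V$ are scalar, they are independent and Gaussian within each group, and $V$ has the same variance in both groups. This is the within-group model used in the probit calculation of \citep{fu}.

\subsection{Correctly specified model}

Assume (A1), and put $\psi=w(T)(\Phi(T)-\Phi(S))$. As in \eqref{eq:energy},
\begin{equation}\label{eq:J}
J:=\E[\psi(T-S)]=\delta p_0B_0=-\delta p_1B_1 .
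\end{equation}
If $\delta=0$, then $J=0$, so $T=S$ and $b_0=b_1=\tau=0$. If $\delta\neq0$, then $J>0$. This fixes the signs of the weighted errors $B_a$, and the main task below is to pass from $B_a$ to $b_a$.

\subsection{Model mis-specification and bias}

We begin at the population level. Let $\kappa$ be the infimum of all $c\ge0$ for which some affine function $\ell$ satisfies
\begin{equation}\label{eq:band}
v(t)-\frac{c}{h(t)}\le\ell(t)\le v(t)+\frac{c}{h(-t)}\qquad\text{for all }t\in\mathbb R .
\end{equation}
Section \ref{sec:num} shows that $0.0373<\kappa\le0.0374$.

\begin{theorem}\label{thm:pop}
For every $d$ and every distribution of $(\U,Y)$ with $Y\in[0,1]$, any probit maximum likelihood fit with an intercept has $|b|\le\kappa$. No smaller constant is valid, even for a probit process with one retained and one omitted feature.
\end{theorem}

\begin{proof}
Suppose that $(c,\ell)$ satisfies \eqref{eq:band}. Its two inequalities are the cases $y=0$ and $y=1$ of
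\begin{equation}\label{eq:dual}
(\Phi(t)-y)\big(1-\ell(t)w(t)\big)\le c .
\end{equation}
By linearity, \eqref{eq:dual} holds for all $y\in[0,1]$. Take its expectation at $(T,Y)$. The term containing $\ell$ vanishes by \eqref{eq:score}, so $b\le c$. Using $(-T,1-Y)$ instead gives $-b\le c$.

For sharpness, let $0\le c<\kappa$. Each $t$ in \eqref{eq:band} defines a closed strip in the plane of affine functions. These strips have no common point, and any two have a nonempty compact intersection. By compactness and Helly's theorem, three of them have no common point. Write their indices as $t_1<t_2<t_3$, with $t_2=qt_1+(1-q)t_3$, and put
\[
K=v(t_2)-qv(t_1)-(1-q)v(t_3).
\]
The interval of values of $\ell(t_2)$ allowed by the first and third strips misses the interval allowed by the second. Hence, for some $\epsilon\in\{1,-1\}$,
\begin{equation}\label{eq:three}
\epsilon K>cH,\qquad H=\frac{q}{h(-\epsilon t_1)}+\frac1{h(\epsilon t_2)}+\frac{1-q}{h(-\epsilon t_3)} .
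\end{equation}
Let $U$ take the values $t_1,t_2,t_3$ with probabilities proportional to the three terms of $H$. Give $Y$ the values $1,0,1$ if $\epsilon=1$, and $0,1,0$ if $\epsilon=-1$. The three points contribute $(\epsilon/H)(-q,\,1,\,q-1)$ to $\E[w(U)(\Phi(U)-Y)]$. Therefore $T=U$ solves \eqref{eq:score}, and $b=\epsilon K/H>c$.

Finally, replace $Y$ by $Y'=(1-\varepsilon)Y+\varepsilon\Phi(U)\in(0,1)$ for a small $\varepsilon>0$. This preserves \eqref{eq:score} and multiplies $b$ by $1-\varepsilon$. It is the probit process $Y'=\Phi(U+V)$ with omitted feature $V=\Phi^{-1}(Y')-U$.
\end{proof}

The theorem also applies to empirical distributions. On every data set for which the probit estimate exists, the mean fitted probability is within $0.0374$ of the observed frequency.

We turn to the groups. The relevant constants come from the shape of $v$. A \emph{secant} is a line through two distinct points of its graph.

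\begin{lemma}\label{lem:shape}
The even function $v$ decreases to zero on $[0,\infty)$. There is $u_0>0$ such that $v''<0$ on $[0,u_0)$ and $v''>0$ on $(u_0,\infty)$. Put
\[
\zeta=\max|v'|=|v'(u_0)|,\qquad R_*=u_0+v(u_0)/\zeta .
\]
\begin{itemize}
\item[(a)] A secant with positive slope has its root strictly below $-R_*$.
\item[(b)] We have $v(0)\le\zeta R_*$, and every secant $\ell$ has $\ell(0)\le\zeta R_*$.
\item[(c)] For $L\ge R_*$ and all $t$, $\ v(t)\ge v(L)+|v'(L)|(L-|t|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Psi=2\Phi-1$. Then $v'=tv-\Psi$ and $v''=(1+t^2)v-t\Psi-2\varphi$. For $t>0$ set
\[
f_1=\varphi v'',\qquad f_2=\Phi(1-\Phi)+\varphi^2-\varphi\Psi/t,\qquad f_3=\Psi-2t(1+t^2)\varphi .
\]
Differentiation gives $f_1'=2tf_2$, $f_2'=\varphi f_3/t^2$ and $f_3'=2t^2(t^2-2)\varphi$.

Since $f_3(0)=0$ and $f_3(\infty)=1$, the function $f_3$ is negative and then positive. Since $f_2(0+)=\frac14-\frac1{2\pi}>0$ and $f_2(\infty)=0$, the function $f_2$ is positive and then negative. Thus $f_1$ increases from $\frac14-\frac1\pi<0$, crosses zero once at a point $u_0$, and later decreases to zero. Concavity and $v'(0)=0$ give $v'<0$ on $(0,u_0]$. Convexity and $0<v\le1/t$ give $v'<0$ beyond $u_0$. Section \ref{sec:num} uses only these facts to show that $4.830<R_*<4.832$.

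(a) On $(0,\infty)$ the function $u+v(u)/|v'(u)|$ has derivative $vv''/v'^2$. Its minimum is therefore $R_*$, attained only at $u_0$. Let $z\ge-R_*$. For $t>z$, the derivative of $(t-z)/v(t)$ has the sign of $v(t)-(t-z)v'(t)$. This is positive for $t\ge0$. For $t<0$ it equals $v'(t)\,(|t|+v(t)/v'(t)+z)$, which is positive except possibly at $-u_0$. So $(t-z)/v(t)$ is strictly increasing on $(z,\infty)$, and a line with positive slope and root $z$ meets the graph at most once.

(b) The even function $v(u)-uv'(u)$ has derivative $-uv''(u)$, so its maximum is $\zeta R_*$. In particular $v(0)\le\zeta R_*$. If zero lies weakly between the two points defining $\ell$, then $\ell(0)\le v(0)$. Otherwise Cauchy's mean value theorem, applied to $v(t)/t$ and $1/t$, gives $\ell(0)=v(u)-uv'(u)$ for some $u$.

(c) For $|t|\ge u_0$ this follows from convexity. By concavity on $[0,u_0]$, it remains to check $t=0$. The standard bounds $L/(1+L^2)\le1/h(L)\le1/L$ give $v(L)\le1/L$ and $|v'(L)|\le\Phi(L)(1-L/h(L))\le L^{-2}$. Hence $v(L)+L|v'(L)|\le2/L<\sqrt{2\pi}/4=v(0)$.
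\end{proof}

We measure how extreme the scores are by the \emph{spread}
\[
R=\max_{a\in\{0,1\},\ \epsilon=\pm1}\ \frac{\E_a[h(\epsilon T)(\epsilon T)_+]}{\E_a[h(\epsilon T)]}.
\]
An auditor can compute it from scores and group membership alone. Clearly $R\le\operatorname{ess\,sup}|T|$. There is also a simple bound for Gaussian indices.

\begin{lemma}\label{lem:spread}
If $T\mid A=a\sim\mathcal N(m_a,\sigma_a^2)$, then $R\le\max_a\big(|m_a|+\sqrt{\pi/2}\,\sigma_a\big)$.
\end{lemma}

\begin{proof}
Write $\epsilon T=m+\sigma G$ with $G$ standard normal. The case $\sigma=0$ is trivial. The $h$-weighted laws of $\epsilon T$ form an exponential family in $m$, so the ratio defining $R$ increases with $m$. We may thus take $m\ge0$. The ratio is then at most
\[
m+\sigma\,\frac{\E[h(m+\sigma G)\,G;\ G>0]}{\E[h(m+\sigma G);\ G>0]} .
\]
The function $t/h(t)=\int_0^\infty e^{-s-s^2/(2t^2)}ds$ increases for $t>0$, so $h(m+\sigma g)/g$ decreases for $g>0$. The last fraction is therefore at most the mean of the density proportional to $g\varphi(g)$ on $g>0$, which is $\sqrt{\pi/2}$.
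\end{proof}

For $0<p\le1/2$, let $R_p>R_*$ be the unique solution of
\begin{equation}\label{eq:Rp}
p\,v(R_p)=(1-p)\,\zeta\,(R_p-R_*).
\end{equation}
For equal groups, $R_{1/2}\approx5.96$. We also need a weighted version of \eqref{eq:W}, which depends only on the data generating process:
\[
W_S=\min_{c_0,\mathbf c}\E\big[\Phi(-|S|)(A-c_0-\mathbf c^\intercal\U)^2\big]>0 .
\]

\begin{theorem}\label{thm:group}
Assume (A1) and (A2), and let $\delta$ be given by \eqref{eq:delta}. The maximum likelihood fit has $b_0=b_1=0$ if and only if $\delta=0$. When $\delta\ne0$, the following hold.
\begin{itemize}
\item[(i)] At least one of the inequalities $\delta b_1<0$ and $\delta b_0>0$ is true.
\item[(ii)] If $R\le R_*$, both are true, and
\[
\frac{|\delta|\,W_S}{10\pi}\le|\tau|\le\frac{1.4\,|\delta|}{1+p_0p_1D^2}.
\]
\item[(iii)] If $R\le R_p$, then $\delta\tau<0$.
\end{itemize}
\end{theorem}

\begin{proof}
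The case $\delta=0$ was settled after \eqref{eq:J}, so let $\delta\ne0$. Put $\rho_a=b_a/B_a$. By \eqref{eq:J},
\begin{equation}\label{eq:rho}
\delta b_0=\frac{J\rho_0}{p_0},\qquad \delta b_1=-\frac{J\rho_1}{p_1},\qquad
-\delta\tau=J\Big(\frac{\rho_0}{p_0}+\frac{\rho_1}{p_1}\Big).
\end{equation}
The score equations show that $r:=C_0/B_0$ equals $C_1/B_1$. Let $\bar R=\max(R,R_*)$. We claim that $|r|\le R$ and that the groups can be named $o$ and $i$ so that
\begin{align}
\rho_i&>-\zeta(|r|-R_*)_+,\label{c1}\\
\max(\rho_0,\rho_1)&\le\zeta(R_*+|r|),\label{c2}\\
\rho_o&\ge v(\bar R)-\zeta(\bar R-|r|),\label{c3}\\
\rho_o&\ge v(2\bar R)/2 .\label{c4}
\end{align}
If $T$ is constant, then $r=T$, $R=|T|$ and $\rho_a=v(T)$, so the claim is immediate. Assume that $T$ is not constant. Replacing $(Y,S,T)$ by $(1-Y,-S,-T)$ preserves $R$ and $\rho_a$ and negates $r$. We may therefore assume $r\le0$.

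\medskip\noindent\emph{Step 1: reduction to one dimension.}
There are constants $c_0,c_1,k$ such that
\[
\E[Y\mid T=t,A=a]=\Phi(c_a+kt).
\]
For $d=1$ this holds because $U$ is an affine function of $T$. In the Gaussian case, $S$ given $(T,A)$ is Gaussian, with a slope in $T$ and a variance that do not depend on $A$, and we integrate it out.

Let $P_a$ be the law of $T$ in group $a$, and define
\[
e_a(t)=\Phi(t)-\Phi(c_a+kt),\qquad M_a(dt)=\frac{e_a(t)w(t)}{B_a}\,P_a(dt).
\]
Each signed measure $M_a$ has mass $1$ and mean $r$, and $\rho_a=\int v\,dM_a$.

Suppose $k\ne1$, and put $x_a=c_a/(1-k)$. Then $e_a(t)$ has the sign of $(1-k)(t-x_a)$. Since $B_a\ne0$, the number
\[
B_a(r-x_a)=\E_a[e_a(T)w(T)(T-x_a)]
\]
is nonzero and has the sign of $1-k$. As $B_0B_1<0$, the points $x_0$ and $x_1$ lie on opposite sides of $r$. Name the groups so that $x_o<r<x_i$. Then $B_o$ has the sign of $1-k$. Moreover, $\tilde M_a(dt)=\frac{t-x_a}{r-x_a}M_a(dt)$ is a probability measure, and
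\begin{equation}\label{eq:secant}
\rho_a=\int\ell_{x_a,t}(r)\,\tilde M_a(dt),\qquad
\ell_{x,t}(r)=v(x)+(r-x)\frac{v(t)-v(x)}{t-x}.
\end{equation}
So $\rho_a$ is an average of secants evaluated at $r$.

If $k=1$, each $e_a$ has constant sign, so each $M_a$ is a probability measure. In this case name the groups arbitrarily and put $x_o=-\infty$.

\medskip\noindent\emph{Step 2: proof of \eqref{c1} and \eqref{c2}.}
For $k=1$, both follow from $0<\rho_a\le v(0)$. For $k\ne1$ we use \eqref{eq:secant}. A secant through $x_i>r$ with nonpositive slope is positive at $r$. One with slope $s\in(0,\zeta]$ has value greater than $s(r+R_*)\ge-\zeta(|r|-R_*)_+$, by Lemma \ref{lem:shape}(a). This gives \eqref{c1}. Lemma \ref{lem:shape}(b) and the slope bound $\zeta$ give \eqref{c2}.

\medskip\noindent\emph{Step 3: a comparison principle for group $o$.}
Write $x=x_o$, $s=c_o+kt$ and $M_o(dt)=Q(t)h(-t)P_o(dt)$, where
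\[
Q(t)=\frac1{B_o}\Big(\frac{\Phi(-s)}{\Phi(-t)}-1\Big).
\]
The function $Q$ is negative for $t<x$ and positive for $t>x$. The logarithmic derivative of $\Phi(-s)/\Phi(-t)$ in $t$ is $[h(t)-h(s)]+(1-k)h(s)$. For $t>x$, the first term has the sign of $B_o$, and the second has that sign or is zero. Hence $Q$ increases on $(x,\infty)$.

Let $g$ be nondecreasing and Lipschitz, with a zero $z$. Then
\begin{equation}\label{eq:compare}
\E_o[h(-T)g(T)]\ge0\quad\Longrightarrow\quad\int g\,dM_o\ge0\ \text{ and }\ \int g\,dM_o^+\ge0,
\end{equation}
where $M_o^\pm$ are the positive and negative parts. The second conclusion follows by integrating $(Q(t)_+-Q(z)_+)g(t)\ge0$. For the first, if $z>x$, use $(Q(t)-Q(z))g(t)\ge0$ and $Q(z)>0$. If $z\le x$, use $Q(t)(g(t)-g(x))\ge0$ and $g(x)\ge0$.

By the definition of $R$, the hypothesis of \eqref{eq:compare} holds whenever $g(t)$ dominates a positive multiple of $R-t_-$. Taking $g(t)=t+R$ gives $r\ge-R$, and so $|r|\le R$.

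\medskip\noindent\emph{Step 4: proof of \eqref{c3}.}
The function $g(t)=v(t)-v(\bar R)+\zeta(t+\bar R)$ is nondecreasing and vanishes at $-\bar R$. It satisfies
\[
g(t)\ge(\zeta+|v'(\bar R)|)(\bar R-t_-),
\]
by Lemma \ref{lem:shape}(c) for $t\le0$ and by monotonicity for $t>0$. Now \eqref{eq:compare} gives $\rho_o-v(\bar R)+\zeta(r+\bar R)\ge0$.

\medskip\noindent\emph{Step 5: proof of \eqref{c4}.}
Put $L=2\bar R$, and suppose first that $x\ge-L$. A secant $\ell_{x,t}$ with nonnegative slope has $\ell_{x,t}(r)\ge v(x)$. A negative slope requires $t>|x|$. In that case $\ell_{x,t}(r)$ is a convex combination of $v(x)$ and $v(t)$, with weight $(t-r)/(t-x)\ge1/2$ on $v(x)$. Thus \eqref{eq:secant} gives $\rho_o\ge v(x)/2\ge v(L)/2$.

Now suppose that $x<-L$. The measure $M_o^-$ is carried by $\{t<x\}$, where $t<r$ and $v(t)<v(L)$. Therefore $\int(t-r)\,dM_o^+=\int(t-r)\,dM_o^-\le0$, and so $\int t\,dM_o^+\le0$. Since $L-|t|=2(\bar R-t_-)-t$, \eqref{eq:compare} gives $\int(L-|t|)\,dM_o^+\ge0$. By Lemma \ref{lem:shape}(c),
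\[
\rho_o-v(L)\ge\int(v-v(L))\,dM_o^+\ge0 .
\]
This completes the proof of the claim.

\medskip\noindent\emph{Step 6: signs.}
Part (i) follows from \eqref{eq:rho} and \eqref{c4}. If $|r|\le R_*$, then also $\rho_i>0$ by \eqref{c1}. This gives the signs in (ii), and gives (iii) in that case. If $R_*<|r|\le R\le R_p$, then $\rho_o>0$, \eqref{c1} and \eqref{c3} give
\[
\frac{\rho_o}{p_o}+\frac{\rho_i}{p_i}
>\frac{v(R)-\zeta(R-|r|)}{1-p}-\frac{\zeta(|r|-R_*)}{p}
\ge\frac{v(R)}{1-p}-\frac{\zeta(R-R_*)}{p}\ge0 .
\]
This proves (iii).

\medskip\noindent\emph{Step 7: size.}
Let $R\le R_*$. Section \ref{sec:num} gives $v(2R_*)>0.1$ and $2\zeta R_*<1.4$. By \eqref{eq:rho}, \eqref{c2} and \eqref{c4},
\[
\frac{J}{20|\delta|}\le|\tau|\le\frac{1.4\,J}{p_0p_1|\delta|}.
\]
For fixed $y$, the derivative of $w(t)(\Phi(t)-y)=(1-y)h(t)-yh(-t)$ lies between $\frac2\pi\min(y,1-y)$ and $1$, because $h'(|t|)\ge h'(0)=2/\pi$. Take $y=\Phi(S)$ and apply the mean value theorem between $S$ and $T$. We obtain
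\[
J\ge\tfrac2\pi\E[\Phi(-|S|)(T-S)^2]\ge\tfrac2\pi\delta^2W_S,\qquad \E\psi^2\le J .
\]
Let $\hat A$ be the least squares fit in \eqref{eq:W}. By \eqref{eq:score}, $J=-\delta\,\E[\psi(A-\hat A)]\le|\delta|\sqrt{JW}$, so $J\le\delta^2W$. The two bounds on $J$ prove (ii).
\end{proof}

The next result shows that neither threshold can be raised, whatever the group sizes.

\begin{proposition}\label{prop:sharp}
Fix $p_1=p\in(0,1/2]$.
\begin{itemize}
\item[(a)] For every $R'>R_*$, some two-feature model has $\delta>0$, $R<R'$ and $b_0,b_1>0$.
\item[(b)] For every $R'>R_p$, some two-feature model has $\delta>0$, $R<R'$ and $\tau>0$. Another has $\delta>0$, $R<R'$ and $\tau=0$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $m_1=-u_0$ and $m_0\in(-R',-R_*)$, and let $r$ range over a compact subinterval of $(m_0,m_1)$. Let $U\mid A=a\sim\mathcal N(m_a,\sigma_a^2)$ with $\sigma_a$ small, and put
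\[
g(t)=(t-r)w(t),\qquad y_a=\frac{\E_a[\Phi(U)g(U)]}{\E_a[g(U)]} .
\]
As $\sigma_a\to0$ we have $y_a\to\Phi(m_a)$, so $0<y_0<y_1<1$ for small $\sigma_a$. Let $V\mid U,A=a\sim\mathcal N(\sqrt2\,\Phi^{-1}(y_a),1)$ and $Y=\Phi(V)$. This is a two-feature model with $\E[Y\mid U,A=a]=y_a$ and $\delta>0$.

Consider the candidate $T=U$. The choice of $y_a$ gives $C_a=rB_a$. The derivatives of $w$ grow at most polynomially, since $h'=h(h-t)$. Taylor expansion therefore gives, uniformly in $r$,
\begin{align*}
b_a&=-\frac{\Cov_a(\Phi(U),g(U))}{\E_a g(U)}
=\sigma_a^2\varphi(m_a)\Big(\frac1{r-m_a}-\frac{w'(m_a)}{w(m_a)}\Big)+O(\sigma_a^4),\\
B_a&=\Cov_a(w(U),\Phi(U))+b_a\E_aw(U)
=\sigma_a^2\,\frac{\varphi(m_a)w(m_a)}{r-m_a}+O(\sigma_a^4).
\end{align*}
Each $B_a$ is smooth in $(\sigma_a,r)$, so $|B_a|$ is strictly increasing for small $\sigma_a>0$, uniformly in $r$. For each small $j>0$ we can thus choose $\sigma_0,\sigma_1$, continuously in $r$, with $p_0B_0=j=-p_1B_1$. Both score equations then hold, and $T=U$ is the maximum likelihood fit.

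As $j\to0$, both $\sigma_a$ tend to zero. Lemma \ref{lem:spread} gives $R<R'$ for small $j$, and
\[
\frac{p_0b_0}{j}\to v(m_0)+(r-m_0)v'(m_0)>0,\qquad
\frac{p_1b_1}{j}\to\zeta(|r|-R_*).
\]
For (a), take $r\in(m_0,-R_*)$. For (b), take $m_0\in(-R',-R_p)$. By \eqref{eq:Rp}, the limit of $\tau/j$ is positive for $r$ slightly above $m_0$. It is negative at $r=-R_*$. For a fixed small $j$, continuity in $r$ also gives a model with $\tau=0$.
\end{proof}

For groups of equal size, the linear worst case in \citep{fu} is the identity $b_0=-b_1$. We give its sharp probit version. We also consider adding $A$ to the features, which removes the bias completely for any fit of the form \eqref{eq:mom}.

\begin{corollary}
Let $p_0=p_1$. For every data distribution, a probit maximum likelihood fit has $|b_0+b_1|\le2\kappa$. If $A$ is one of the retained features, it also has $|\tau|\le2\kappa$. Both constants are optimal.
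\end{corollary}

\begin{proof}
The first bound restates Theorem \ref{thm:pop}. It is sharp with $A$ independent of the three-point distribution constructed there.

If $A$ is retained, then $B_0=B_1=0$ and $C_0+C_1=0$. Apply \eqref{eq:dual} to $(T,Y)$ in group $1$ and to $(-T,1-Y)$ in group $0$. With $\ell'$ the slope of $\ell$, this gives $b_1-\ell'C_1\le c$ and $-b_0-\ell'C_0\le c$. Adding yields $\tau\le2c$, and exchanging the groups yields $-\tau\le2c$. For sharpness, give group $1$ the three-point distribution of $(U,Y)$, and give group $0$ that of $(-U,1-Y)$.
\end{proof}

\section{Numerical evaluation}\label{sec:num}

We now verify the numerical bounds used above. Each reduces to a few values of $\Phi$ and $\varphi$, taken to seven significant digits.

\paragraph{Lower bound on $\kappa$.}
In the three-point construction take $(t_1,t_2,t_3)=(-3,-0.25,1.2)$, $q=29/84$ and $\epsilon=1$. The values of $v$ are $0.304179$, $0.621352$ and $0.524387$. Thus $K>0.17298$, while $H<4.6374$ in \eqref{eq:three}. Hence $\kappa\ge K/H>0.0373$.

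\paragraph{Upper bound on $\kappa$.}
Take $c=0.0374$ and $\ell(t)=0.5861+0.0903\,t$. Condition \eqref{eq:band} is equivalent to
\[
-c\le N(t)\le0,\qquad N=\ell\varphi-\Phi\,(1+c-\Phi).
\]
We have $N(-\infty)=0$, $N(\infty)=-c$ and $N'=\varphi P$, where
\[
P(t)=2\Phi(t)-0.9471-0.5861\,t-0.0903\,t^2 .
\]
Since $P''=-2t\varphi-0.1806$ has two zeros, $P$ has at most four. Table \ref{tab} locates all four. In order, they are a local minimum, maximum, minimum and maximum of $N$. It suffices to check that the minima exceed $-c$ and the maxima are negative.

\begin{table}[ht]
\centering
\caption{Signs of $P$}\label{tab}
\begin{tabular}{lrrrrrrr}
\toprule
$t$ & $-4$ & $-3$ & $-2.95$ & $-0.24$ & $-0.23$ & $1.17$ & $1.18$\\
\midrule
$10^3P(t)$ & $-47.44$ & $1.20$ & $-0.76$ & $-1.31$ & $1.02$ & $1.55$ & $-2.43$\\
\bottomrule
\end{tabular}
\end{table}

On $[-4,-3]$ we have $\ell>0$, so $N>-2\Phi(-3)>-c$. On each of $[-3,-2.95]$, $[-0.24,-0.23]$ and $[1.17,1.18]$, the derivative $P'=2\varphi-0.5861-0.1806\,t$ has constant sign, so $|P|<0.0025$. Consequently $N$ varies by less than $7\times10^{-7}$ on the first interval and by less than $10^{-5}$ on the other two. The evaluations
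\[
N(-3)<-1.6\times10^{-6},\qquad N(-0.23)+c>2\times10^{-5},\qquad N(1.17)<-4\times10^{-5}
\]
complete the check. Thus $\kappa\le0.0374$.

\paragraph{The constant $R_*$.}
We have $-0.00098<v''(1.44)<0$ and $v''(1.45)>0.00018$, so $1.44<u_0<1.45$. Because $\varphi v''$ increases on $[0,u_0]$, it follows that $|v''|<0.001$ on $[1.44,u_0]$. The values $v(1.44)\approx0.490023$ and $v'(1.44)\approx-0.144500$ then give $0.1444<\zeta<0.1446$. The function $u+v/|v'|$ equals $4.8312$ to four decimals at $1.44$, and its derivative lies in $[-0.03,0]$ on $[1.44,u_0]$. Hence $4.830<R_*<4.832$ and $2\zeta R_*<1.4$. Finally, $v(L)\ge\Phi(L)L/(1+L^2)$ gives $v(2R_*)>0.1$.

\section{Discussion}

A small overall error says little about whether a probit model is well specified, since the fit is within $3.74$ percentage points of the average risk on any data. The group-level errors are more informative. Under (A1) and (A2), an unexplained group difference $\delta\ne0$ always produces an error in at least one group. It produces errors of opposite signs unless the scores are extreme, and $R_*$ and $R_p$ mark exactly where the sign guarantees end.

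The group-level theorem, unlike the population-level one, needs distributional assumptions. It does not cover several retained features that are non-Gaussian or have group-specific covariances. Our exact equation for the bias applies to the moment fit; for maximum likelihood we obtain its sign and two-sided bounds, whose constants we have not optimized. Extending the group-level analysis in these directions, and to other links, remains open.

\begin{thebibliography}{99}
\small
\bibitem{auer} P. Auer, M. Herbster and M. K. Warmuth. Exponentially many local minima for single neurons. \emph{NeurIPS}, 1995.
\bibitem{bharti} B. Bharti, M. V. Clemens-Sewall, P. H. Yi and J. Sulam. Multiaccuracy and multicalibration via proxy groups. arXiv:2503.02870, 2025.
\bibitem{conniffe} D. Conniffe. When do probit residuals sum to zero? \emph{Economic and Social Review}, 41(1):77--85, 2010.
\bibitem{fu} R. Fu, Y. Liang and P. Zhang. Model mis-specification and algorithmic bias. arXiv:2105.15182, 2021.
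\bibitem{gopalan} P. Gopalan, L. Hu, M. P. Kim, O. Reingold and U. Wieder. Loss minimization through the lens of outcome indistinguishability. arXiv:2210.08649, 2022.
\bibitem{greene} W. H. Greene. \emph{Econometric Analysis}, 5th edition. Prentice Hall, 2003.
\bibitem{hebert} \'U. H\'ebert-Johnson, M. P. Kim, O. Reingold and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{karlin} S. Karlin and W. J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{khani} F. Khani and P. Liang. Feature noise induces loss discrepancy across groups. \emph{ICML}, 2020.
\bibitem{kim} M. P. Kim, A. Ghorbani and J. Zou. Multiaccuracy: black-box post-processing for fairness in classification. arXiv:1805.12317, 2018.
\bibitem{lindholm} M. Lindholm and M. V. W\"uthrich. The balance property in insurance pricing. \emph{Scandinavian Actuarial Journal}, 2026.
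\bibitem{nelder} J. A. Nelder and R. W. M. Wedderburn. Generalized linear models. \emph{Journal of the Royal Statistical Society A}, 135:370--384, 1972.
\bibitem{nikodem} K. Nikodem and S. Wasowicz. A sandwich theorem and Hyers--Ulam stability of affine functions. \emph{Aequationes Mathematicae}, 49:160--164, 1995.
\bibitem{sampford} M. R. Sampford. Some inequalities on Mill's ratio and related functions. \emph{Annals of Mathematical Statistics}, 24:130--132, 1953.
\bibitem{wuthrich} M. V. W\"uthrich. The balance property: the constrained case, with a view on risk sharing. arXiv:2606.07276, 2026.
\bibitem{yatchew} A. Yatchew and Z. Griliches. Specification error in probit models. \emph{Review of Economics and Statistics}, 67:134--139, 1985.
\end{thebibliography}

\end{document}
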